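# Trapping and Escape at Saddle Points in Quadratic Regularization Methods with Finite-Difference Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the limit points of Grapiglia's quadratic regularization methods, in which the finite-difference step is tied to the previous step and to the regularization parameter. The model Hessians are taken to be multiples of the identity, and the models are minimized exactly. It is shown that the truncation error can make a saddle point attracting. When the model Hessian is constant and at least 100 times the initial regularization parameter, both the forward and the central method converge linearly to a nondegenerate saddle point from an open set of starting points. This happens for an open set of objectives in every dimension $n\ge2$. With the published parameters, the forward method is trapped on an explicit quadratic from more than 7% of the starting directions. The same error can also be made to exclude saddle points. For twice continuously differentiable objectives that are bounded below and have Lipschitz gradient, taking the forward differences along randomly reflected axes preserves the $\mathcal O(n\epsilon^{-2})$ first-order evaluation bound. Moreover, from every starting point, all accumulation points are then almost surely second-order stationary.

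**Keywords:** Nonconvex Optimization; Derivative-Free Methods; Finite Differences; Saddle Points

## 1 Introduction

Suppose that a smooth function $f:\mathbb R^n\to\mathbb R$, with $n\geq2$, is to be minimized using only its values. Grapiglia [5] proposed two quadratic regularization methods for this task, with forward and with central differences. Following a technique from [6], both choose the difference step from the length of the previous step and shrink it whenever a trial point is rejected. They need neither a Lipschitz constant nor a tolerance, and they reach $\|\nabla f(x_k)\|\le\epsilon$ within $\mathcal O(n\epsilon^{-2})$ evaluations. For objectives with Lipschitz gradient, Peng, Tang and Jia [11] showed that this order is optimal in high dimension.

These bounds do not say which stationary points are found. A *strict saddle* is a stationary point at which the Hessian has a negative eigenvalue. Lee *et al.* [8] proved that the gradient method with a small constant stepsize converges to strict saddles only from a null set of starting points. Musat and Boumal [9] extended this to a backtracking rule that never increases the stepsize, for almost every initial stepsize. Flokas, Vlatakis-Gkaragkounis and Piliouras [4] obtained the same conclusion for finite-difference gradients, with a constant stepsize and difference steps that decrease on a fixed schedule.

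Other methods avoid saddle points by additional devices. Injected noise was analyzed by Pemantle [10]. It yields derivative-free complexity bounds when it is tuned to the tolerance and to the Lipschitz constants [4, 12]. Conn, Scheinberg and Vicente [3] use quadratic interpolation models, and Abramson and Audet [2] use dense sets of polling directions. Pattern search with a fixed set of directions can converge to a saddle point [1].

The methods in [5] fall outside this theory. Their truncation error is of the order of the previous step. Near a stationary point it is therefore comparable to the gradient, and its size depends on the outcome of the acceptance test. This raises the following question: *does the truncation error change which stationary points attract the iterates?*

Here it is shown that it does, in both directions. The model Hessians are $B_k=\beta_kI$, the models are minimized exactly, and $\sigma_1$ denotes the initial regularization parameter.

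- **Trapping (Theorem 3.2).** If $\beta_k\equiv\beta\ge100\sigma_1$, both methods converge to a nondegenerate saddle point from an open set of starting points, for an open set of objectives. This covers the code FDGM of [5]. The relative error of the gradient approximations is arbitrarily small when $n$ and $\beta/\sigma_1$ are large. For forward differences the objective can be quadratic, a case in which no stepsize rule can produce such behavior with exact gradients.
- **Escape (Theorem 4.4 and Corollary 4.5).** Let $f\in C^2$ be bounded below with Lipschitz gradient, and reflect the axes of the forward differences at random in each iteration. The bound $\mathcal O(n\epsilon^{-2})$ still holds in every run, and almost surely no accumulation point is a strict saddle. No evaluation is added, and no noise is injected into the iterates.

Compared with the avoidance theorems in [4, 8, 9], the second result has no exceptional starting points or parameters. It covers accumulation points as well as limits, and it allows stepsizes that rise and fall. On the other hand, it uses randomness at every iteration, and it gives no rate for the second-order condition.

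Section 2 states the methods and their basic estimates. Trapping is proved in Section 3, and escape in Section 4. Section 5 works out an example with the parameters used in [5].

## 2 Auxiliary Results

The following assumptions will be used when stated.

**A1.** The gradient $\nabla f$ is Lipschitz continuous with constant $L_1$.

**A2.** The function $f$ is bounded below by $f_{low}$.

Let $Q_k$ be an orthogonal matrix. Given a point $x_k$, a length $r_k>0$ and a trial parameter $\tau>0$, the forward approximation along the columns of $Q_k$ is

$$g=\sum_{i=1}^n\frac{f(x_k+hQ_ke_i)-f(x_k)}{h}\,Q_ke_i,\qquad h=\frac{\sigma_1r_k}{2\sqrt n\,\tau}.\tag{1}$$

The central approximation is

$$g=\sum_{i=1}^n\frac{f(x_k+he_i)-f(x_k-he_i)}{2h}\,e_i,\qquad h^2=\frac{3\sigma_1r_k}{2\sqrt n\,\tau}.\tag{2}$$

**Algorithm 1.** Quadratic regularization with scalar model Hessians

**Step 0.** Take $x_0\ne x_1$, $\sigma_1>0$ and $M\ge0$. Put $r_1=\|x_1-x_0\|$ and $k=1$.

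**Step 1.** Choose $\beta_k\in[0,M]$ and put $\tau=\max\{\sigma_k,2\sigma_1\}$.

**Step 2.** Compute $g$ and $s=-g/(\beta_k+\tau)$. If

$$f(x_k)-f(x_k+s)-\frac\tau4\|s\|^2+\frac{\sigma_1}4r_k^2\ge0\tag{3}$$

fails, double $\tau$ and repeat Step 2.

**Step 3.** Denote the accepted quantities by $\tau_k,h_k,g_k,s_k$. Put $x_{k+1}=x_k+s_k$, $\sigma_{k+1}=\tau_k/2$ and $r_{k+1}=\|s_k\|$. If $s_k=0$, put $r_{k+1}=r_k/2$ instead. Increase $k$ and return to Step 1.

*Method F* uses (1) with $Q_k=I$, and *Method C* uses (2). They are Algorithms 1 and 2 of [5] with $B_k=\beta_kI$ and $\theta=0$. The only addition is the rule for $s_k=0$, which prevents a zero difference step. That rule is never invoked in Sections 3 and 5.

Throughout, write

$$p_k=\nabla f(x_k),\qquad \ell_k=r_k+r_{k+1},\qquad V_k=f(x_k)+\tfrac38\sigma_1r_k^2.$$

The first lemma restates the analysis of [5] in the form needed later.

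**Lemma 2.1.** *Assume A1 and A2, and let Algorithm 1 use (1) with arbitrary orthogonal matrices $Q_k$. Put $\Lambda=M+2\max\{L_1,\sigma_1\}$, $\Gamma=1+\Lambda/\sigma_1$ and $c=\sigma_1/16$. Then $2\sigma_1\le\beta_k+\tau_k\le\Lambda$ and*

$$V_k-V_{k+1}\ge c\,\ell_k^2,\qquad\|p_k\|\le\Lambda\ell_k,\qquad\ell_{k+1}\le\Gamma\ell_k.\tag{4}$$

*In particular, $\ell_k\to0$ and $p_k\to0$. At most $\Lambda^2(V_1-f_{low})/(c\epsilon^2)$ iterations have $\|p_k\|>\epsilon$, and the first $T$ iterations use at most $1+(n+1)\big(2T+\log_2(\Lambda/\sigma_1)\big)$ evaluations.*

*Proof.* By A1,

$$\|g-p_k\|\le\frac{\sqrt nL_1h}2=\frac{L_1\sigma_1r_k}{4\tau}\le\frac{L_1r_k}8.\tag{5}$$

If $\tau\ge L_1$, it follows that

$$f(x_k)-f(x_k+s)\ge\frac\tau2\|s\|^2-\frac{\sigma_1}4r_k\|s\|\ge\Big(\frac\tau2-\frac{\sigma_1}{16}\Big)\|s\|^2-\frac{\sigma_1}4r_k^2,$$

which implies (3). By induction, $\tau_k\le2\max\{L_1,\sigma_1\}$.

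Whether or not $s_k=0$, we have $f(x_k)-f(x_{k+1})\ge\frac{\sigma_1}2r_{k+1}^2-\frac{\sigma_1}4r_k^2$. Hence $V_k-V_{k+1}\ge\frac{\sigma_1}8(r_k^2+r_{k+1}^2)\ge c\ell_k^2$. The second inequality in (4) follows from (5) and $\|g_k\|\le\Lambda r_{k+1}$. For the third, note that $\|g_{k+1}\|\le\|p_k\|+\frac98L_1r_{k+1}\le2\Lambda\ell_k$, so $r_{k+2}\le\Lambda\ell_k/\sigma_1$.

Summing the first inequality in (4) gives the limits and the iteration count. Finally, iteration $k$ makes at most $2+\log_2(\sigma_{k+1}/\sigma_k)$ trials, and each trial costs $n+1$ evaluations. □

Only the size of the truncation error enters Lemma 2.1. Its direction is described by

$$d(A,Q)=\sum_{i=1}^n\langle AQe_i,Qe_i\rangle\,Qe_i.$$

Note that $d(A,I)$ is the vector $\operatorname{diag}A$. Taylor's theorem gives the following expansions.

**Lemma 2.2.** *If $f$ is $C^2$ and $\|\nabla^2f-A\|\le\eta$ on the closed ball $B(x_k,h)$, then the vector (1) satisfies*

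$$\Big\|g-p_k-\frac{\sigma_1r_k}{4\sqrt n\,\tau}\,d(A,Q_k)\Big\|\le\frac{\eta r_k}8.\tag{6}$$

*If $f$ is $C^3$ on $B(x_k,h)$, then there are points $\xi_i\in B(x_k,h)$ such that the vector (2) satisfies*

$$\langle g-p_k,e_i\rangle=\frac{\sigma_1r_k}{4\sqrt n\,\tau}\,\partial_i^3f(\xi_i),\qquad i=1,\dots,n.\tag{7}$$

## 3 Methods based on Coordinate Differences

In this section $\beta_k\equiv\beta\ge100\sigma_1$. Dividing $f$, $\sigma_1$ and $\beta$ by $\beta$ does not change the iterates. So the construction is carried out for $\beta=1$ and $\sigma_1\le0.01$.

The truncation error will point along the direction of negative curvature. If the first trial is accepted, the error pulls the iterate toward the saddle. If it is rejected, the error is halved and the negative curvature prevails. The test (3) switches between the two cases so that the iterates stay in a cone. This is an instance of sliding-mode control [13].

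Let $v=(1,\dots,1)/\sqrt n$. For $n=2$, let $P_1=I-vv^T$. For $n\ge3$, let $P_1$ be the rank-two orthogonal projector with entries $\frac2n\cos\frac{2\pi(i-j)}n$. In both cases $P_1v=0$. Put $P_2=I-P_1-vv^T$ and

$$A=\lambda P_1+\omega P_2-\tfrac15vv^T,\qquad\omega=\max\{8\sqrt{\sigma_1},1/n\},\qquad\kappa=\frac{\operatorname{tr}A}{8n}.\tag{8}$$

The diagonal of $A$ is constant, so $\operatorname{diag}A=8\sqrt n\,\kappa v$.

Let $\lambda\in[1.98,2.035]$. If $n=2$, then $\kappa\in[0.11,0.12]$. If $n\ge3$, then $8\kappa$ is the average of $(2\lambda-0.2)/3\in[1.25,1.29]$ and $\omega\le0.8$, with weights $3/n$ and $1-3/n$. In both cases,

$$\sqrt{\sigma_1}\le\kappa\le\min\Big\{\frac16,\ \frac{5\omega}8,\ \sqrt{\sigma_1}+\frac5{8n}\Big\}.\tag{9}$$

By the intermediate value theorem, $\lambda$ can be chosen in this interval so that

$$\lambda=2+3.5\,\sigma_1-2\chi\kappa^2\quad\text{for some }\chi\in[0.19,0.2].\tag{10}$$

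Fix such a $\lambda$.

A *state* is a pair $(x,r)$ with $P_1x\ne0$ and $r\ge0$. It is described by

$$a=\lambda\|P_1x\|,\qquad t=\frac{\langle v,x\rangle}{5\kappa a},\qquad\rho=\frac ra,\qquad\zeta=\frac{\|P_2x\|}a.$$

Only the trial parameters $\tau=2m\sigma_1$, with $m\in\{1,2\}$, will occur. On the quadratic $\frac12\langle Ax,x\rangle$, Method F computes

$$\bar g_m=Ax+\frac{\kappa r}m\,v,\qquad\bar s_m=-\frac{\bar g_m}{1+2m\sigma_1}.$$

These formulas also make sense for $r=0$. Let $\bar\Phi_m$ be the corresponding left-hand side of (3), and put

$$w=t-\rho/m,\qquad R=(1+2m\sigma_1)\rho,\qquad D_m=\lambda-1-2m\sigma_1.$$

By (9) and (10),

$$0.9888<D_1<1.015,\qquad0.9838<D_2<1,\tag{11}$$

$$0<1+2m\sigma_1-D_m=(4m-3.5)\sigma_1+2\chi\kappa^2\le4.9\kappa^2<\omega.\tag{12}$$

If $\zeta=0$, then $\bar g_m=\lambda P_1x-\kappa awv$. The state $(x+\bar s_m,\|\bar s_m\|)$ therefore has $\zeta^+=0$ and

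$$a^+=\frac{D_m\,a}{1+2m\sigma_1},\qquad t^+=\frac{(1+2m\sigma_1)t+w/5}{D_m},\qquad\rho^+=\frac{\sqrt{1+\kappa^2w^2}}{D_m}.\tag{13}$$

Moreover,

$$\bar\Phi_m=(1+1.5m\sigma_1)\|\bar s_m\|^2+\frac{\kappa r}m\langle v,\bar s_m\rangle-\frac12\langle A\bar s_m,\bar s_m\rangle+\frac{\sigma_1}4r^2.$$

For $\zeta=0$, this equals $\big(\kappa a/(1+2m\sigma_1)\big)^2$ times

$$\varphi_m=\chi+\frac{\sigma_1}{4\kappa^2}\big(R^2+6m-7\big)+(1.1+1.5m\sigma_1)w^2+\frac{wR}m.\tag{14}$$

The trap is the rectangle

$$\mathcal R=[0.52,0.91]\times[0.985,1.021]$$

in the $(t,\rho)$-plane. To allow a short initial step, let $\mathcal D=\mathcal R\cup\{(0.5,0)\}$.

**Lemma 3.1.** *Let $\zeta=0$ and $(t,\rho)\in\mathcal D$. Then $\bar\Phi_2>0$. If $m=1$ and $\bar\Phi_1\ge0$, or if $m=2$ and $\bar\Phi_1\le0$, then $(t^+,\rho^+)$ lies in the interior of $\mathcal R$, and $r\le1.07\|\bar s_m\|$.*

*Proof.* For $m=2$ we have $w>0$ on $\mathcal D$, so $\varphi_2>0$. For both values of $m$ we have $|w|\le0.51$. Thus (11) and (13) give

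$$0.985<\frac1{1.015}<\rho^+<\frac{1.0037}{0.9838}<1.021.$$

Also $r/\|\bar s_m\|\le R\le1.04\cdot1.021<1.07$.

It remains to bound $t^+$. At the point $(0.5,0)$, both values of $m$ give $0.59<t^+<0.64$. So let $(t,\rho)\in\mathcal R$.

First we determine the sign of $\varphi_1$ near the two ends of the range of $t$. Here $R\in[0.985,1.042]$ and $\sigma_1/\kappa^2\le1$. If $t\le0.61$, then $w\in[-0.51,-0.37]$ and

$$\varphi_1\le0.2+\tfrac14\max\{R^2-1,0\}+1.115w^2+wR.$$

The right-hand side is convex in each of $w$ and $R$, and it is below $-0.01$ at all four corners of their range. Hence $\varphi_1<0$.

If $t\ge0.8$, then $w\in[-0.221,0]$ and

$$\varphi_1\ge0.1825+1.1w^2+1.042w.$$

This bound increases with $w$ on that interval and exceeds $0.005$ at $w=-0.221$. Hence $\varphi_1>0$.

Suppose now that $m=1$ and $\bar\Phi_1\ge0$. Then $t>0.61$ and $w\in[-0.411,-0.075]$. By (12) and (13),

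$$t^+\ge t+\frac w{5D_1}>0.61-\frac{0.411}{5\cdot0.9888}>0.52.$$

On the other side,

$$D_1(t^+-0.91)\le0.91\,(0.5\sigma_1+2\chi\kappa^2)-0.015<0.0147-0.015<0.$$

Finally, suppose that $m=2$ and $\bar\Phi_1\le0$. Then $t<0.8$ and $0<w\le0.3075$, so

$$0.52\le t<t^+<\frac{0.832+0.0615}{0.9838}<0.91.\qquad\square$$

Since these inequalities are strict, the trap survives perturbations of the objective.

**Theorem 3.2.** *Let $n\ge2$ and $\beta_k\equiv\beta\ge100\sigma_1$. There are a nonsingular symmetric matrix $A$ with exactly one negative eigenvalue, and a number $\eta>0$, with the following property.*

*Let $f$ be $C^2$ near a stationary point $x^*$, with $\|\nabla^2f(x^*)-A\|\le\eta$. For Method C, assume also that $f$ is $C^3$ near $x^*$ and that $|\partial_i^3f(x^*)-A_{ii}|\le\eta$ for all $i$.*

*Then $x^*$ is a nondegenerate saddle point. There is an open ball $\mathcal B$ such that, for all distinct $x_0,x_1\in\mathcal B$, the iterates of Method F (respectively, Method C) converge R-linearly to $x^*$. Moreover, for all $k\ge1$, we have $f(x_{k+1})<f(x_k)$ and*

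$$\|g_k-\nabla f(x_k)\|\le\min\Big\{\frac15,\ 2\sqrt{\frac{\sigma_1}\beta}+\frac1n\Big\}\,\|\nabla f(x_k)\|.\tag{15}$$

*Proof.* Assume $\beta=1$ and $x^*=0$, and take $A$ from (8) and (10). Let $\mathcal K_\delta$ be the set of states with $\zeta\le\delta$ and $\operatorname{dist}((t,\rho),\mathcal D)\le\delta$. This set is a cone, and its section $a=1$ is compact. By (12), we can fix $q<1$ with $q>D_m/(1+2m\sigma_1)$ for $m=1,2$.

We claim that some $\delta\in(0,0.01]$ has the following two properties at every state in $\mathcal K_\delta$.

(i) $\bar\Phi_2>\delta a^2$.

(ii) Let $m=1$ and $\bar\Phi_1\ge-\delta a^2$, or let $m=2$ and $\bar\Phi_1\le\delta a^2$. If $\|s-\bar s_m\|\le\delta a$, then $r\le1.1\|s\|$, and the state $(x+s,\|s\|)$ satisfies $0<a^+\le qa$ and $(t^+,\rho^+)\in\mathcal R$.

By homogeneity it suffices to consider $a=1$. A sequence of counterexamples with $\delta\to0$ would have a limit point contradicting Lemma 3.1 or (13). This proves the claim.

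Next, if $\|s-\bar s_m\|\le\delta'a$ with $\delta'$ small, then

$$\zeta^+\le\frac{(1+2m\sigma_1-\omega)\,\delta+(1+2m\sigma_1)\,\delta'}{D_m-(1+2m\sigma_1)\lambda\delta'}.$$

By (12), the right-hand side is less than $\delta$ when $\delta'=0$. Fix $0<\delta'\le\min\{\delta,\kappa/100\}$ so small that it is at most $\delta$ for $m=1,2$.

Now consider the actual method at a state in $\mathcal K_\delta$ with $r>0$. Let $g^{(m)}$ be its gradient approximation for $\tau=2m\sigma_1$, and let $\Phi_m$ be the left-hand side of (3). Put $H=\nabla^2f(0)$. Let $\hat d$ be $\operatorname{diag}H$ for Method F, and $(\partial_i^3f(0))_{i}$ for Method C. On $\mathcal K_\delta$ we have $\|x\|+r=\mathcal O(a)$. By Lemma 2.2, uniformly as $a\to0$,

$$\nabla f(x)=Hx+o(a),\qquad g^{(m)}=Hx+\frac r{8\sqrt n\,m}\,\hat d+o(a).$$

For $\|s\|=\mathcal O(a)$ we also have

$$f(x)-f(x+s)=-\langle Hx,s\rangle-\tfrac12\langle Hs,s\rangle+o(a^2).$$

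Recall that $\operatorname{diag}A=8\sqrt n\,\kappa v$. Hence there are $\eta>0$, independent of $f$, and $a_0>0$, depending on $f$, such that $a\le a_0$ implies

$$\|\nabla f(x)-Ax\|\le\delta'a,\qquad\|g^{(m)}-\bar g_m\|\le\delta'a,\qquad|\Phi_m-\bar\Phi_m|\le\delta'a^2.\tag{16}$$

We also take $\eta$ so small that $H$ has the same inertia as $A$.

Suppose that $(x_k,r_k)\in\mathcal K_\delta$, $a_k\le a_0$ and $\sigma_k\le2\sigma_1$. The first trial has $m=1$. If it is accepted, then $\bar\Phi_1\ge-\delta a_k^2$ by (16). If it is rejected, then $\bar\Phi_1\le\delta a_k^2$, and the trial $m=2$ is accepted by (i). In both cases (ii) applies. It gives

$$(x_{k+1},r_{k+1})\in\mathcal K_\delta,\qquad a_{k+1}\le qa_k,\qquad\sigma_{k+1}\le2\sigma_1.$$

To start this induction, choose a point $z$ with $t=0.5$, $\zeta=0$ and $a<a_0$. Let $\mathcal B$ be a sufficiently small ball around $z$. Then $\|x_k\|=\mathcal O(q^k)$ for all distinct $x_0,x_1\in\mathcal B$.

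The strict decrease of $f$ follows from (3), $\tau_k\ge2\sigma_1$ and $r_k\le1.1\|s_k\|$. Finally, (16) gives

$$\|g_k-p_k\|\le(1.031\kappa+2\delta')a_k,\qquad\|p_k\|\ge(1-\delta')a_k.$$

The ratio is at most $1.1\kappa$, and (15) follows from (9). □

A nondegenerate stationary point persists under small perturbations. So the conclusion holds on a set of objectives that is open in the $C^2$ topology for Method F, and in the $C^3$ topology for Method C.

**Remark 3.3.** Take $f(x)=\frac12\langle Ax,x\rangle$ with $A$ as in (8). An exact gradient step of any size $\alpha_k>0$ multiplies $\langle v,x_k\rangle$ by $1+\alpha_k/5$. Convergence to the saddle is then possible only from a hyperplane, whatever the stepsize rule. Thus the trap depends on the truncation error.

For Method F, randomizing the starting points within a bounded set gives no protection in the worst case.

**Corollary 3.4.** *Let $n\ge2$ and $\beta_k\equiv\beta\ge100\sigma_1$. For every bounded set $S\subset\mathbb R^n$ there is a $C^\infty$ function, satisfying A1 and A2, on which Method F converges to a nondegenerate saddle point from all distinct $x_0,x_1\in S$.*

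*Proof.* Let $F$ be smooth, compactly supported and equal to $\frac12\langle Ax,x\rangle$ near $0$, with $A$ from Theorem 3.2. Let $z$ be the center of the resulting ball $\mathcal B$. The map $x\mapsto z+x/T$ sends runs of Method F on $f(x)=T^2F(z+x/T)$ to runs on $F$. For large $T$, it sends $S$ into $\mathcal B$. □

## 4 Method based on Randomly Oriented Differences

The trap relies on a truncation error that always points the same way. In *Method R*, Algorithm 1 uses (1) with independent and identically distributed orthogonal matrices $Q_k$. The scalars $\beta_k\in[0,M]$ may be any measurable functions of $Q_1,\dots,Q_{k-1}$. Lemma 2.1 applies to every run of this method.

In this section A1 and A2 hold, together with the following assumption.

**A3.** The function $f$ is twice continuously differentiable.

Fix a symmetric matrix $A$, possibly singular, and a unit vector $v$ with $Av=-\mu v$, where $\mu>0$. Call iteration $j$ *$\eta$-local* if $\|\nabla^2f-A\|\le\eta$ on $B(x_j,\ell_j)$. This ball contains $x_{j+1}$ and the sample points in (1).

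Let $A^\dagger$ be the pseudoinverse of $A$, and let $P$ be the orthogonal projector onto $\ker A$. With $c$ and $\Lambda$ from Lemma 2.1, define

$$\gamma=\min\Big\{\frac\mu\Lambda,\ \frac c{4\Lambda^2\|A^\dagger\|}\Big\},\qquad U_j=\frac12\langle A^\dagger p_j,p_j\rangle+\frac{\|Pp_j\|^2}{2c\gamma}+\frac38\sigma_1r_j^2.$$

By (4), $|U_j|\le C_1\ell_j^2$. Here and below, the constants $C_i$ do not depend on the run or on the iteration. The quantity $U_j$ plays the role of a Chetaev function in instability theory [7]: once negative, it grows geometrically in magnitude.

**Lemma 4.1.** *There is $\eta_0>0$ such that every $\eta_0$-local iteration satisfies*

$$U_{j+1}\le(1+\gamma)U_j-\frac c8\,\ell_j^2.\tag{17}$$

*Proof.* At an $\eta$-local iteration,

$$\|p_{j+1}-p_j-As_j\|\le\eta\ell_j.\tag{18}$$

Also, $f(x_{j+1})-f(x_j)$ differs from $\langle p_j,s_j\rangle+\frac12\langle As_j,s_j\rangle$ by at most $\eta\ell_j^2/2$. For all vectors $p$ and $s$, we have $P(p+As)=Pp$ and

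$$\tfrac12\langle A^\dagger(p+As),p+As\rangle-\tfrac12\langle A^\dagger p,p\rangle=\langle p-Pp,s\rangle+\tfrac12\langle As,s\rangle.$$

Since $\|p_j\|\le\Lambda\ell_j$, it follows for $\eta\le1$ that

$$U_{j+1}-U_j\le V_{j+1}-V_j+\|Pp_j\|\,\ell_j+C_2\eta\ell_j^2.$$

Put $\eta_0=\min\{1,c/(4C_2)\}$. By (4) and Young's inequality,

$$U_{j+1}-U_j\le-\frac c4\ell_j^2+\frac{\|Pp_j\|^2}{2c}.$$

The choice of $\gamma$ gives $\gamma U_j\ge-\frac c8\ell_j^2+\frac1{2c}\|Pp_j\|^2$. These two inequalities imply (17). □

As a consequence, $U_k$ cannot be negative late in a run, at places where the Hessian is close to $A$.

**Lemma 4.2.** *Let $\varrho>0$. In every run, the following holds for all sufficiently large $k$: if $\|\nabla^2f-A\|\le\eta_0$ on $B(x_k,\varrho)$, then $U_k\ge0$.*

*Proof.* Put $\bar\ell_k=\sup_{j\ge k}\ell_j$, which tends to zero. Suppose that the Hessian bound holds and $U_k<0$. Let $J\ge k$ be such that iterations $k,\dots,J-1$ are $\eta_0$-local. By (17), $U_k,\dots,U_J$ are negative. For $k\le j<J$,

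$$\frac c8\ell_j^2\le-U_{j+1}\le(1+\gamma)^{j+1-J}\,|U_J|\le(1+\gamma)^{j+1-J}\,C_1\bar\ell_k^{\,2}.$$

Summing the resulting geometric bounds for $\ell_j$ gives $\|x_J-x_k\|+\ell_J\le C_3\bar\ell_k$.

If $k$ is so large that $C_3\bar\ell_k\le\varrho$, iteration $J$ is also $\eta_0$-local. By induction, so are all iterations from $k$ on. Then (17) gives $U_j\to-\infty$, which contradicts $|U_j|\le C_1\ell_j^2\to0$. □

In contrast, a bounded number of suitably oriented errors makes $U$ negative, whatever the acceptance test decides.

**Lemma 4.3.** *For every $\delta>0$ there are an integer $N\ge2$ and $\eta\in(0,\eta_0]$ with the following property. Suppose that iterations $k,\dots,k+N$ are $\eta$-local, and that some $\varepsilon\in\{-1,1\}$ satisfies*

$$\varepsilon\langle p_k,v\rangle\ge0,\qquad\varepsilon\langle d(A,Q_j),v\rangle\ge\delta\quad(k\le j<k+N).\tag{19}$$

*Then $U_{k+N+1}<0$.*

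*Proof.* Put $b_j=\varepsilon\langle p_j,v\rangle$ and $\alpha_j=1/(\beta_j+\tau_j)\in[1/\Lambda,1/(2\sigma_1)]$. We have $\langle As_j,v\rangle=\mu\alpha_j\langle g_j,v\rangle$. So, for $k\le j<k+N$, relations (6), (18) and (19) give

$$b_{j+1}\ge(1+\mu\alpha_j)\,b_j+\nu r_j-\Big(1+\frac\mu{16\sigma_1}\Big)\eta\ell_j,\qquad\nu=\frac{\mu\delta\sigma_1}{4\sqrt n\,\Lambda^2}.$$

The factors $1+\mu\alpha_j$ lie in $[1+\gamma,\,1+\mu/(2\sigma_1)]$, and $\ell_j\le\Gamma^{j-k}\ell_k$. Iterate the recursion from $b_k\ge0$, keeping among the positive terms only those with $r_k$ and $r_{k+1}$. This yields

$$b_{k+N}\ge\nu(1+\gamma)^{N-2}\ell_k-C_4(N)\,\eta\ell_k.$$

For $\eta=\min\{\eta_0,\nu/(2C_4(N))\}$, we obtain

$$\Lambda\ell_{k+N}\ge b_{k+N}\ge\tfrac12\nu(1+\gamma)^{N-2}\ell_k.$$

Then (17) implies

$$U_{k+N+1}\le\Big[C_1(1+\gamma)^{N+1}-\frac{c\,\nu^2}{32\Lambda^2}(1+\gamma)^{2N-4}\Big]\ell_k^2.$$

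Choose $N$ so that the bracket is negative. Since $\ell_k>0$, the claim follows. □

Call a symmetric matrix $A$ *excited* if it has an eigenvector $v$, with negative eigenvalue, for which $\langle d(A,Q_1),v\rangle$ takes each sign with positive probability.

**Theorem 4.4.** *Assume A1–A3, and run Method R from any $x_0\ne x_1$ with any $\sigma_1>0$. Almost surely, no accumulation point of $\{x_k\}$ has an excited Hessian. If $\nabla^2f$ is uniformly continuous, then almost surely no accumulation point of $\{\nabla^2f(x_k)\}$ is excited.*

*Proof.* Fix an excited matrix $A$, with eigenvector $v$ of unit length. Choose $\delta,\pi_0>0$ such that the events $\langle d(A,Q_1),v\rangle\ge\delta$ and $\langle d(A,Q_1),v\rangle\le-\delta$ both have probability at least $\pi_0$. Take $N$ and $\eta=\eta(A)$ from Lemma 4.3, and fix $\varrho>0$.

Let $\mathcal F_k$ be generated by $Q_1,\dots,Q_{k-1}$. Let $E_k\in\mathcal F_k$ be the event that $\|\nabla^2f-A\|\le\eta$ on $B(x_k,2\varrho)$. Let $G_k\in\mathcal F_{k+N}$ be the event that $E_k$ occurs and (19) holds for some $\varepsilon$. Since $p_k$ is $\mathcal F_k$-measurable,

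$$\mathbb P(G_k\mid\mathcal F_k)\ge\pi_0^N\,\mathbf 1_{E_k}.\tag{20}$$

In every run, only finitely many $G_k$ occur. Indeed, suppose that $G_k$ occurs for a large $k$. Because $\ell_j\to0$, iterations $k,\dots,k+N$ are $\eta$-local and $B(x_{k+N+1},\varrho)\subset B(x_k,2\varrho)$. Lemma 4.3 gives $U_{k+N+1}<0$, contradicting Lemma 4.2.

We now use Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15]. For an adapted sequence of events, it states that, almost surely, infinitely many occur whenever their one-step conditional probabilities have an infinite sum. Apply it to the events $G_k$ in each residue class of $k$ modulo $N$. By (20), almost surely only finitely many $E_k$ occur.

The set of excited matrices is covered by countably many open balls with excited centers $A_i$ and radii $\eta(A_i)/2$. Almost surely, the conclusion above holds for all $A_i$ and all rational $\varrho>0$ simultaneously.

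Suppose that $\nabla^2f(x_k)$ tends to an excited matrix along a subsequence. Suppose also that either $x_k$ converges along it or $\nabla^2f$ is uniformly continuous. Then infinitely many $E_k$ occur for some $A_i$ and some rational $\varrho$. This has probability zero. □

A single random reflection excites every matrix that has a negative eigenvalue.

**Corollary 4.5.** *Assume A1–A3. Let $Q_k=I-2u_ku_k^T$, where the $u_k$ are independent and uniform on the unit sphere. For all $x_0\ne x_1$ and $\sigma_1>0$, the following hold.*

*(a) Every run generates a point with $\|\nabla f(x_k)\|\le\epsilon$ within $\mathcal O(n\epsilon^{-2})$ evaluations.*

*(b) Almost surely, every accumulation point $x^*$ satisfies $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$.*

*(c) If $\nabla^2f$ is uniformly continuous, then almost surely $\liminf_k\lambda_{\min}(\nabla^2f(x_k))\ge0$, even if the iterates are unbounded.*

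*Proof.* Part (a) and the stationarity in (b) follow from Lemma 2.1.

Let $Av=-\mu v$, with $\mu>0$ and $\|v\|=1$. Since $n\ge2$, there are reflections with $Qe_1=v$ and with $Qe_1=-v$. Their other columns are orthogonal to $v$, so $\langle d(A,Q),v\rangle$ equals $-\mu$ and $\mu$, respectively. By continuity, $A$ is excited.

Theorem 4.4 now gives (b). It also gives (c), because the Hessians are bounded by $L_1$. □

**Remark 4.6.** Tossing a coin between forward and backward differences corresponds to $Q_k=\pm I$. This excites every $A$ whose diagonal is not orthogonal to its negative eigenspace. In particular, it excites the matrix (8) and all nearby matrices.

**Remark 4.7.** Excitation cannot be omitted. Suppose that $Q_1$ and $-Q_1$ have the same law, and that $A$ is nonsingular, indefinite and not excited. Then $d(A,Q_1)$ almost surely lies in the positive eigenspace of $A$. On $f(x)=\frac12\langle Ax,x\rangle$, iterates that start in this eigenspace remain there. Since $f\ge0$ on it, the proof of Lemma 2.1 shows that they converge to the saddle. Likewise, central differences are exact on quadratics along any axes, so reorienting them cannot give a guarantee from every starting point.

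## 5 Numerical Example

The code FDGM in [5] is Method F with

$$\beta_k=1,\qquad\sigma_1=10^{-2},\qquad\|x_1-x_0\|=10^{-3}.$$

Consider its behavior on

$$f(\xi_1,\xi_2)=0.4575\,(\xi_1^2+\xi_2^2)-1.115\,\xi_1\xi_2.\tag{21}$$

The Hessian has eigenvalues $2.03$ and $-0.2$.

**Proposition 5.1.** *In exact arithmetic, FDGM applied to (21) converges to the saddle point $0$ whenever $x_1=(\xi_1,\xi_2)$ satisfies*

$$\|x_1\|\ge0.1,\qquad0.52\le\frac{\xi_1+\xi_2}{|\xi_1-\xi_2|}\le0.87.\tag{22}$$

*Proof.* The Hessian is (8) with $n=2$, $\lambda=2.03$ and $\kappa=0.114375$. Condition (10) holds with $\chi\kappa^2=0.0025$, that is, with $\chi\approx0.1911$.

Condition (22) gives $t\in[0.44,0.75]$ and $\rho\le0.01$. For $m=1$ we have $w>0$ and $\chi=\sigma_1/(4\kappa^2)$. Hence $\varphi_1>0$ by (14), and the first trial is accepted. By (13),

$$t^+=\frac{1.22t-0.2\rho}{1.01}\in[0.529,0.906],\qquad\rho^+\in[0.99,1].$$

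From then on, Lemma 3.1 keeps $(t,\rho)$ in $\mathcal R$, and each iteration multiplies $a$ by at most $101/102$. □

For instance, $x_1=(5,-1)$ satisfies (22). The two sectors in (22) contain the fraction

$$\frac{\arctan0.87-\arctan0.52}\pi>0.075$$

of all directions. The function (21) is unbounded below, but each of these runs evaluates it only in a bounded set. It can be modified outside that set to satisfy A2.

## 6 Conclusion

When the difference step is tied to the previous step, the truncation error affects which stationary points are found. For constant scalar model Hessians with $\beta\ge100\sigma_1$, it interacts with the acceptance test to make some nondegenerate saddle points attract open sets, with forward and with central differences alike. Under A1–A3, random reflections of the forward stencil have the opposite effect. They almost surely exclude all strict saddles as accumulation points, from every start and at no extra cost per trial.

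Three questions are left open. The first is whether trapping occurs for every ratio $\beta/\sigma_1$. The second is what happens with quasi-Newton model Hessians. The third is whether the truncation error alone yields a polynomial evaluation bound for second-order stationarity.
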